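# The dome shape of optimal appointment schedules in heavy traffic

Claude

*Autonomous unpublished manuscript*

Computed optimal appointment schedules for identical jobs usually have allowances that first rise and then fall. We prove this dome shape in the limit in which the number of jobs $n$ and the ratio $s$ of idling cost to waiting cost grow with $n/s\to T$. The result holds for every $T\in(0,\infty)$ and for all independent, identically distributed durations with positive mean and finite positive variance. Costs are linear and equal across jobs, and there is no separate overtime charge. After centering, scaling and local averaging, the optimal allowances converge to a profile that depends only on $T$. This profile is strictly increasing up to a single peak and strictly decreasing after it. In particular, a dome-shaped schedule that uses only the mean and variance is asymptotically optimal.

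## 1. Introduction

An appointment schedule gives each job an allowance, the time until the next job is due to arrive. Short allowances make customers wait, and long ones leave the server idle. Denton and Gupta (2003) computed optimal allowances for independent and identically distributed (i.i.d.) durations and found that they typically form a dome. They also reported that when idling is expensive relative to waiting, the dome is most pronounced and two moments of the duration seem to suffice. This article gives a limit theorem for that regime.

Most evidence for the dome is numerical. It appears in Wang (1993), Robinson and Chen (2003), Kaandorp and Koole (2007), and Hassin and Mendel (2008). We know of no published proof. The optimality condition for one allowance involves all the others, and convexity of the cost does not order neighboring allowances.

Asymptotic work has concentrated on the middle of a long session. Kuiper *et al.* (2017) give heavy-traffic approximations to the best stationary allowance. Zhou *et al.* (2021) show that constant allowances are asymptotically optimal as the number of jobs grows. Closest to this article, Armony *et al.* (2019) derive a Brownian optimization problem of the form used here. They solve it in the long-horizon limit, where a constant drift is optimal, and leave the fixed-horizon problem unsolved. In these limits the dome has no first-order effect on cost.

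We determine the shape of the Brownian optimum for every fixed horizon and transfer it to the scheduling problem. The method is to optimize over domes only, and then to show that the best dome has no flat piece. The restriction is therefore slack, and the best dome is optimal among all schedules. Flat pieces are excluded by counting sign changes between the true solution and explicit solutions of the heat equation. The counting principles are classical (Karlin, 1968; Matano, 1982; Angenent, 1988). The new ingredients are the comparison families and the inequalities that carry information from one side of the peak to the other.

Section 2 states the model and the main results. Section 3 proves the shape theorem from five propositions. Section 4 discusses its implications, and Section 5 concludes. The comparison technique and the remaining proofs are in the appendices.

## 2. Formulation and preliminary analysis

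One server processes $n$ punctual jobs in order. The durations $Z_i$ are i.i.d. with mean $\mu>0$ and variance $\sigma^2\in(0,\infty)$. Given allowances $x_1,\dots,x_{n-1}\ge0$, the waiting and idle times are $W_1=S_1=0$ and
$$W_{i+1}=(W_i+Z_i-x_i)^+,\qquad S_{i+1}=(x_i-W_i-Z_i)^+ .$$
The objective is to minimize
$$C_n(\mathbf x)=c^w\sum_{i=1}^n E[W_i]+c^s\sum_{i=1}^nE[S_i],$$
where $c^w,c^s>0$. We put $s=c^s/c^w$. This is the model of Denton and Gupta (2003) with equal cost coefficients and no tardiness cost. By their Proposition 1, a cost on the makespan can be absorbed into $c^s$.

### 2.1. *Brownian formulation and main results*

Let $X$ be a standard Brownian motion. A *profile* is an upper semicontinuous function $a:[0,T]\to[-\infty,\infty)$ with $a(0)\ge0$. Define
$$L_t=\max_{u\le t}\,(a(u)-X_u),\qquad W_t=L_t+X_t-a(t),$$
$$J(a)=\int_0^TE[W_t]\,dt+E[L_T]. \tag{1}$$
Here $a$ represents the centered appointment times, $L$ the cumulative idle time, and $W$ the waiting time.

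**Theorem 1.** *For every $T>0$, $J$ has a unique minimizer $A_T$. It has the form $A_T(t)=\int_0^t\theta_T(u)\,du$ with $\theta_T$ integrable. There is $t^*\in(0,T)$ such that $\theta_T$ is strictly increasing on $(0,t^*)$ and strictly decreasing on $(t^*,T)$. Moreover, $\theta_T\le1/\sqrt2$, and $\theta_T$ tends to $-\infty$ at both ends of $(0,T)$.*

We take $\theta_T(t^*)$ to be the larger of its one-sided limits. Call a sequence of schedules *asymptotically optimal* if $C_n(\mathbf x)/\min C_n\to1$.

**Theorem 2.** *Fix the duration distribution, and let $n\to\infty$ with $n/s\to T\in(0,\infty)$.*

*(a) The optimal cost satisfies $\min C_n\sim c^w\sigma s^{3/2}J(A_T)$.*

*(b) The dome-shaped schedule*
$$x_i=\big(\mu+\sigma s^{-1/2}\,\theta_T(iT/n)\big)^+ \tag{2}$$
*is asymptotically optimal.*

*(c) For every asymptotically optimal sequence, the function*
$$a^n(t)=\frac1{\sigma\sqrt s}\sum_{i\le nt/T}(x_i-\mu),\qquad 0\le t<T,$$
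*converges to $A_T$ in $L^1$. Consequently, for every continuously differentiable $f$ with compact support in $(0,T)$,*
$$\frac Tn\sum_{i=1}^{n-1}f\Big(\frac{iT}n\Big)\frac{\sqrt s\,(x_i-\mu)}\sigma\;\longrightarrow\;\int_0^Tf\,\theta_T\,dt. \tag{3}$$

Theorem 1 is proved in Section 3.3 and Theorem 2 in Appendix B.

### 2.2. *Marginal costs*

Call $\theta$ *unimodal* if it is nondecreasing and then nonincreasing on $(0,T)$, where either part may be empty. Let $\mathcal U$ consist of the profiles
$$a(0)=0,\qquad a(t)=-j+\int_0^t\theta\,du\quad(0<t\le T),$$
with $j\ge0$ and with $\theta\le1$ unimodal and integrable near $0$. For now, $a(T)=-\infty$ is allowed.

For $a\in\mathcal U$, let $F(t,w)=\Pr(W_t\le w)$. Let $\eta$ be the first time $u\ge t$ at which $w+X_u-X_t-a(u)+a(t)\le0$, and put
$$g(t,w)=E\big[\min(\eta,T)-t+\mathbf 1\{\eta>T\}\big].$$
Thus $g$ is the marginal cost of extra work at time $t$. Both functions are nondecreasing in $w$ and vanish for $w\le0$ when $0<t<T$. For $w>0$ they satisfy
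$$F_t=\tfrac12F_{ww}+\theta F_w,\qquad -g_t=\tfrac12g_{ww}-\theta g_w+1. \tag{4}$$

We use the following standard regularity result (Ladyzhenskaya *et al.*, 1968, Chapter IV and Lemma II.3.3). If $\theta$ is locally bounded, bounded solutions of (4) that vanish at $w=0$ have $t$-derivatives and second $w$-derivatives in every $L^k_{\rm loc}$, $k<\infty$, up to $w=0$. Their first $w$-derivatives are continuous up to $w=0$. Here the derivatives also have Gaussian decay as $w\to\infty$, which justifies the integrations by parts below.

Define
$$p(t)=\tfrac12F_w(t,0),\qquad B(t)=g_w(t,0),$$
$$P=\log p,\qquad R=\log B,\qquad H=P+R .$$
The functions $p$ and $B$ are continuous on $(0,T)$, and comparison with a constant drift shows that they are positive. They are smooth on any open interval where $\theta$ is constant. Two monotonicity properties follow from the definitions:

- For fixed $j$, $p(t)$ depends only on $\theta$ before $t$ and is nondecreasing in $\theta$.
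- $B(t)$ depends only on $\theta$ after $t$ and is nonincreasing in $\theta$.

Let $\rho_t$ be the almost surely unique maximizer of $a-X$ on $[0,t]$, and set
$$\nu=\int_0^T\Pr(\rho_t\in\cdot)\,dt+\Pr(\rho_T\in\cdot),\qquad \xi(t)=\nu([0,t])-t-1 .$$
For $u>t$, we have $\rho_u\le t$ almost surely exactly when the server does not idle in $(t,u]$. This gives the first identity in
$$\xi(t)=E[g(t,W_t)]-1,\qquad \xi'(t)=p(t)B(t)-1=e^{H(t)}-1. \tag{5}$$
The second follows from (4), since $\frac d{dt}\int gF_w\,dw=-1-\frac12\int(g_wF_w)_w\,dw$.

Differentiating the maxima in (1) shows that the derivative of $J$ in a direction $\delta\theta\in L^1$ is
$$-\int_0^T\xi\,\delta\theta\,dt. \tag{6}$$
The derivative in $j$ is $\nu(\{0\})-1$. The function $\xi$ is bounded. It also depends continuously on $L^1$ changes in $\theta$, locally uniformly on $(0,T)$. Indeed, each $\rho_t$ is almost surely continuous under uniform changes in $a$, and $\nu([0,t])$ is monotone and continuous in $t$.

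## 3. Solution method and comparison bounds

### 3.1. *The best dome*

Let $M=\operatorname{ess\,sup}\theta$. For $c<M$, the set $\{\theta>c\}$ is, up to a null set, an interval $(t_1(c),t_2(c))$. Put
$$\Lambda_1(t)=\int_0^t\xi\,du,\qquad\Lambda_2(t)=\int_t^T\xi\,du .$$

**Proposition 1.** *$J$ has a minimizer in $\mathcal U$. For any such minimizer, $j=0$ and $\theta\to-\infty$ at both ends. We have $\Lambda_1\ge0$ to the left of any peak of $\theta$, and $\Lambda_2\ge0$ to its right. For every $c<M$,*
$$\Lambda_1(t_1)=\xi(t_1)=0,\qquad\Lambda_2(t_2)=\xi(t_2)=0,\qquad H(t_1)\ge0\ge H(t_2). \tag{7}$$

**Proof.** See Appendix B. ■

Fix such a minimizer. For $c\le M$, a superscript $c$ denotes quantities computed for the truncation $\theta^c=\min(\theta,c)$. Let $I_c$ be the interior of the interval on which $\theta^c=c$. When $c<M$, the monotonicity properties give
$$\begin{aligned}p^c&=p\ \text{ on }(0,t_1],&\qquad p^c(t_2)&\le p(t_2),\\ B^c&=B\ \text{ on }[t_2,T),&\qquad B^c(t_1)&\ge B(t_1).\end{aligned} \tag{8}$$

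**Proposition 2.** *We have $M\le1/\sqrt2$ and $\theta B\le1$ almost everywhere, and $g(t,\cdot)$ is concave on $[0,\infty)$ for $0<t<T$. For $c\le M$, $g^c(t,\cdot)$ is concave on $[0,\infty)$ for $\inf I_c<t<T$, and $cB^c<1$ on $I_c$.*

**Proof.** See Appendix B. ■

### 3.2. *Bounds on flat pieces*

A *flat* is a maximal open interval on which $\theta$ is constant. A flat at level $c<M$ is *ascending* if it ends at $t_1(c)$ and *descending* if it begins at $t_2(c)$.

The next proposition describes a flat that has nothing higher on either side.

**Proposition 3.** *Let $c\le M$. At every point of $I_c$,*
$$(P^c)'\ge0\ \Rightarrow\ (P^c)''<0,\qquad (P^c)''<0\ \Rightarrow\ (P^c)'''>0, \tag{9}$$
$$(R^c)'\ge0\ \Rightarrow\ (R^c)''>0,\qquad (R^c)''\ge0\ \Rightarrow\ (R^c)'''>0. \tag{10}$$

The following two bounds reach across the peak.

**Proposition 4.** *Let $t_0$ lie in an ascending flat at level $c$, and put $\Delta=t_2(c)-t_0$. If $R'(t_0)\ge0$ or $R''(t_0)\ge0$, then*
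$$R(t_2)>R(t_0)+R'(t_0)\Delta+\tfrac12\max\{R''(t_0),0\}\Delta^2 .$$

**Proposition 5.** *Let $t_0$ lie in a descending flat at level $c$, and put $\Delta=t_0-t_1(c)$. If $P'(t_0)\ge0$ or $P''(t_0)<0$, then*
$$P(t_1)\le P(t_0)-P'(t_0)\Delta+\tfrac12\min\{P''(t_0),0\}\Delta^2 .$$

**Proofs.** See Appendix B. ■

### 3.3. *Proof of Theorem 1*

A function *contains* a pattern such as $(+,-,+)$ if it takes these strict signs at some increasing sequence of points. In Steps 1 and 2, functions written without an argument are evaluated at $t_0$.

*Step 1. There is no ascending flat.* Suppose there is one at level $c$. Its endpoints are $t_1(c)$ and $\lim_{c'\uparrow c}t_1(c')$, so $\Lambda_1=\Lambda_1'=0$ at both. Between them, $\Lambda_1\ge0$ and $\Lambda_1''=e^H-1$. Hence $H$ either vanishes on the flat or contains $(+,-,+)$ there.

In both cases the flat has a point $t_0$ at which
$$H'\ge0,\qquad H''\ge0,\qquad H+H'\Delta\ge0,\qquad\text{where }\Delta=t_2(c)-t_0. \tag{11}$$
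In the first case any point works. In the second, take a negative local minimum $t'$ of $H$ and a later point $t''$ with $H(t'')>0$. Let $t_0$ maximize $H'$ on $[t',t'']$. Then $H'(t_0)>0$, so $t_0>t'$ and $H''(t_0)\ge0$. The tangent at $t_0$ is at least $H(t'')$ at $t''$, which gives (11).

If $R'<0$ and $R''<0$, then (11) gives $P'>0$ and $P''>0$. This contradicts (8) and (9), so Proposition 4 applies.

By (9), $(P^c)''$ increases wherever it is negative. It is therefore at least $\min\{P''(t_0),0\}$ on $[t_0,t_2)$, and
$$P(t_2)\ge P^c(t_2)\ge P+P'\Delta+\tfrac12\min\{P'',0\}\Delta^2 .$$
Since $H''\ge0$, we have $\min\{P'',0\}+\max\{R'',0\}\ge0$. Adding the bound of Proposition 4 gives $H(t_2)>H+H'\Delta\ge0$, contrary to (7).

*Step 2. There is no descending flat.* On such a flat, the same reasoning with $\Lambda_2$ shows that $H$ vanishes or contains $(-,+,-)$. There is then a point $t_0$ at which
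$$H'\ge0,\qquad H''\le0,\qquad H-H'\Delta\le0,\qquad\text{where }\Delta=t_0-t_1(c).$$
In the second case, it is found by maximizing $H'$ between a point where $H<0$ and a later positive local maximum.

If $P'<0$ and $P''\ge0$, then $R'>0$ and $R''\le0$, contrary to (8) and (10). So Proposition 5 applies. By (10), $(R^c)''<\max\{R''(t_0),0\}$ on $(t_1,t_0)$, and hence
$$R(t_1)\le R^c(t_1)<R-R'\Delta+\tfrac12\max\{R'',0\}\Delta^2 .$$
Now $\min\{P'',0\}+\max\{R'',0\}\le0$. Adding the bound of Proposition 5 gives $H(t_1)<0$, contrary to (7).

*Step 3. There is no flat at level $M$.* Since $M<1$, a small constant may be added to $\theta$. By (6), $\int_0^T\xi\le0$. On a flat at level $M$, both $\Lambda_1$ and $\Lambda_2$ are nonnegative, so both vanish and $H\equiv0$.

If $R''<0$ at some point of this flat, then (10) gives $R'<0$. Thus $P'>0$, and (9) gives $P''<0$, contrary to $H''=0$. So $R''\ge0$ and $R'''>0$ throughout the flat. It follows that $R''>0$, $P''<0$ and $P'''>0$. This contradicts $H'''=0$.

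*Step 4. The restriction to $\mathcal U$ is slack.* We now know that $\theta$ is strictly increasing and then strictly decreasing, with an interior peak $t^*$. Every $t\ne t^*$ is of the form $t_1(c)$ or $t_2(c)$. Thus $\xi\equiv0$, that is,
$$\nu=\delta_0+\text{Lebesgue measure on }[0,T]. \tag{12}$$

To see that $a(T)$ is finite, let $h$ be small and $b_h=a(T-2h)-a(T-h)$. Since $a$ decreases near $T$, the reflection principle gives
$$h=\nu((T-h,T])\le(T+1)\exp(-b_h^2/4h).$$
Hence $b_h=O(\sqrt{h\log(1/h)})$, which is summable over dyadic $h$. So $a$ is continuous on $[0,T]$ and $\theta$ is integrable.

Let $b$ be any profile with $J(b)<\infty$. Evaluating $b-X$ at $\rho_t$ gives
$$\max_{u\le t}(b(u)-X_u)\ge L_t+(b-a)(\rho_t). \tag{13}$$
By (12),
$$J(b)-J(a)\ge\int(b-a)\,d\nu-\int_0^T(b-a)\,dt=b(0)\ge0 .$$

*Step 5. Uniqueness.* If $J(b)=J(a)$, then $b(0)=0$ and (13) is almost surely an equality at $t=T$. Fix $u\in[0,T]$ and $\varepsilon>0$. Wiener measure has full support, so with positive probability $\|X-a\|_\infty<\varepsilon$ and $|\rho_T-u|<\varepsilon$. For almost all such paths,
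$$(b-a)(\rho_T)\ge\max(b-a)-2\varepsilon.$$
Upper semicontinuity gives $(b-a)(u)=\max(b-a)$. Thus $b-a$ is constant, and it vanishes at $0$. ■

## 4. Insights

Theorem 2 separates the roles of the data. The mean fixes the level of the allowances, $\sigma/\sqrt s$ fixes the height of the dome, and $n/s$ fixes its shape. No other feature of the distribution matters at this order. This is a precise form of the two-moment observation of Denton and Gupta (2003).

A constant drift $c>0$ has long-run cost rate $c+1/(2c)$, which is smallest at $c=1/\sqrt2$. The bound $\theta_T\le1/\sqrt2$ therefore says that schedule (2) never exceeds the stationary heavy-traffic allowance $\mu+\sigma/\sqrt{2s}$. Near both ends, its allowances fall below the mean duration. At the start of the session this resembles the initial overbooking recommended by Bailey (1952).

The averaging in (3) cannot be removed at this level of generality. Integer durations admit an optimal schedule with integer allowances (Begen and Queyranne, 2011). If $\mu$ is not an integer, the individual quantities $\sqrt s\,|x_i-\mu|$ for that schedule all diverge.

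## 5. Summary and conclusions

For i.i.d. durations with positive mean and finite positive variance, and with equal linear costs across jobs, the following hold as $n\to\infty$ with $n/s\to T\in(0,\infty)$:

- The centered, scaled and locally averaged optimal allowances converge to a strict dome with one interior peak.
- The dome is the same for all duration distributions.
- A dome-shaped schedule based on the mean and variance has a vanishing relative optimality gap.

We have not proved that individual optimal allowances are unimodal for finite $n$. Nor have we treated overtime measured against a positive session length. Both questions are left open.

## Appendices

### Appendix A: The comparison technique

#### A.1. *Signs and paths*

Let $a\in\mathcal U$ have $j=0$, and suppose $\theta=c$ on an open interval containing $t_0$. Put
$$e(t)=a(t)-a(t_0)-c(t-t_0).$$

A *future model* $\hat g(t,y)$ is defined like $g$, but with $\theta\equiv c$, a horizon $T'\in(t_0,T]$, and a nonnegative function of the terminal position in place of the terminal reward $1$. A *past model* $\hat F(t,y)$ solves $\hat F_t=\frac12\hat F_{yy}+c\hat F_y$, vanishes at $y=0$, and starts from nonnegative data at a time $T'\in[0,t_0)$. All data are piecewise continuous and grow at most exponentially. Write $\hat B=\hat g_y(t,0)$ and $\hat p=\frac12\hat F_y(t,0)$.

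According to the type of model, let
$$D(t,y)=\hat g(t,y)-g(t,y-e(t))\qquad\text{or}\qquad D(t,y)=\hat F(t,y)-F(t,y-e(t)),$$
for $t$ between $t_0$ and $T'$ and $y\ge e(t)^+$. Call $y=e(t)^+$ the *side* of this region and $t=T'$ its *end*. On the side,
$$D>0\ \text{ only if }\ e>0,\qquad D<0\ \text{ only if }\ e<0. \tag{A1}$$
Until it leaves the region, $D$ is a martingale along a Brownian motion running toward $T'$. The drift is $-c$ for a future model and $+c$, in reversed time, for a past model.

A *section* is a function $f=D(t',\cdot)$, where $t'$ lies strictly between $t_0$ and $T'$ and $\theta=c$ between $t_0$ and $t'$. Let $d(\tau)$ be $\hat B-B$ at time $t'-\tau$, or $2(\hat p-p)$ at time $t'+\tau$. The killed Brownian kernel gives
$$d(\tau)=2\tau^{-3/2}\int_0^\infty f(y)\,y\,\phi\Big(\frac{y\pm c\tau}{\sqrt\tau}\Big)dy, \tag{A2}$$
where $\phi$ is the standard normal density and the plus sign applies to future models. Derivatives of $d$ are always taken in $\tau$.

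**Lemma A1.** *Let $f\not\equiv0$ be a section.*

*(a) Suppose $d,\dots,d^{(k-1)}$ vanish at the time $t_0$. If $d^{(k)}\ge0$ there, then $f$ contains an alternating pattern of $k+1$ signs ending in $+$. If $d^{(k)}\le0$, it contains one ending in $-$.*

*(b) If $f$ changes sign at most once, then $d(\tau)$ has the first sign of $f$ for small $\tau$.*

*(c) From each point of an alternating pattern of $f$, a continuous path runs toward $T'$ until it meets the side or the end, with $D$ keeping its strict sign on the whole path. If one of these paths reaches the end, then so do all higher ones, in the same order.*

**Proof.** Up to a smooth positive factor, (A2) equals
$$\int_0^\infty f(y)\,ye^{\mp cy}e^{zy^2}dy,\qquad z=-\frac1{2\tau}.$$
Part (b) follows by letting $z\to-\infty$.

In (a), $f$ is orthogonal, under this weight, to all polynomials in $y^2$ of degree less than $k$. Its integral against any monic polynomial of degree $k$ has the sign of $d^{(k)}$. If $f$ has at most $k$ sign changes, test it against the monic polynomial whose roots are at those changes. This shows that there are exactly $k$ changes, that $d^{(k)}\ne0$, and that the last sign of $f$ is that of $d^{(k)}$. If $f$ has more than $k$ sign changes, it contains both patterns.

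For (c), start the Brownian motion at the given point. Stop it when it leaves the region or $D$ vanishes. By optional stopping, with positive probability it leaves the region while $D$ retains its strict sign. It almost surely misses the finitely many discontinuities of the boundary data. Paths of opposite signs cannot meet, which gives the ordering. ■

#### A.2. *Affine future models*

An *affine model* has terminal reward $\kappa_0+\kappa_1y$ with $\kappa_0,\kappa_1\ge0$. In this subsection $\tau=T'-t$. Let $\psi_k(x)=E[((N-x)^+)^k]$ for a standard normal $N$, and define
$$q=2\tau^{-1/2}\psi_1(c\sqrt\tau),\qquad I=\int_0^\tau q,$$
$$m=-\frac{dq}{d\tau}=\tau^{-3/2}\phi(c\sqrt\tau),\qquad \ell=-\frac1m\frac{dm}{d\tau}=\frac{c^2}2+\frac3{2\tau}.$$
The function $q$ is the derivative at $y=0$ of the probability of surviving for time $\tau$ under drift $-c$. With $\alpha=1-c\kappa_1$, optional stopping gives
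$$\hat B=\kappa_1+\alpha I+\kappa_0q.$$
Its derivatives in $t$ are
$$\hat B'=\kappa_0m-\alpha q,\qquad\hat B''=m(\kappa_0\ell-\alpha),\qquad\hat B'''=\ell\hat B''+\frac{3\kappa_0m}{2\tau^2}. \tag{A3}$$

If $c\le0$, then $q\ge2\tau m$, and so $\ell q>m$. If $c>0$, put
$$r=\int_\tau^\infty q=\frac1c-I=\frac{2\psi_2(c\sqrt\tau)}c,\qquad\text{so that}\qquad \hat B-\frac1c=\kappa_0q-\alpha r. \tag{A4}$$
The function $m$ is strictly log-convex, and so are its tail integrals $q$ and $r$. Hence $\ell q>m$ and $rm>q^2$, and $r/q$ increases with $\tau$. For any $c$, if $c\hat B<1$ at some time, then $\alpha>0$.

**Lemma A2.** *Suppose $\alpha>0$ and $c\hat B\le1$ at some time. At that time and all earlier times, $c\hat B\le1$ and $\hat R=\log\hat B$ satisfies*
$$\hat R'\ge0\ \Rightarrow\ \hat R''>0,\qquad\hat R''\ge0\ \Rightarrow\ \hat R'''>0 .$$

**Proof.** The first claim is trivial for $c\le0$. For $c>0$ it follows from (A4) and the monotonicity of $r/q$.

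Put $\beta=\hat B'/\hat B$ and $\delta=\hat B''/\hat B$. We first show that
$$\beta\le\frac1{2\tau}\le\frac\ell3. \tag{A5}$$
For $c\le0$, we have $\beta\le m/q\le1/(2\tau)$.

For $c>0$, the quantity $2\tau\hat B'-\hat B$ is affine in $\kappa_0\in[0,\alpha r/q]$ and negative at $\kappa_0=0$. At the other endpoint, $\hat B=1/c$ and $\hat B'\le rm/q$. It therefore suffices to show $2\tau crm\le q$, which is
$$2\psi_2(x)\phi(x)\le\psi_1(x),\qquad x=c\sqrt\tau.$$
Equality holds at $x=0$. Both $\phi(x)$ and
$$\frac{\psi_2(x)}{\psi_1(x)}=\frac{\int_0^\infty u^2e^{-xu-u^2/2}du}{\int_0^\infty ue^{-xu-u^2/2}du}$$
decrease for $x\ge0$. This proves (A5).

By (A3), $\hat B''-\ell\hat B'=\alpha(\ell q-m)>0$ and $\hat B'''\ge\ell\hat B''$. Therefore
$$\delta>\ell\beta,\qquad\hat R''=\delta-\beta^2,\qquad\hat R'''\ge(\ell-3\beta)\delta+2\beta^3 .$$
If $\beta\ge0$, then (A5) gives $\hat R''>0$ and $\hat R'''>0$. If $\beta<0$ and $\delta\ge\beta^2$, then $\hat R'''\ge\ell\delta+|\beta|^3>0$. ■

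**Lemma A3.** *If $cB(t_0)<1$, there is an affine model with $\hat B=B$, $\hat B'=B'$ and $\hat B''\ge B''$ at $t_0$, for which at least one of the following holds:*
$$\text{(i) }\hat B''(t_0)=B''(t_0);\qquad\text{(ii) }\kappa_0=0;\qquad\text{(iii) }\kappa_1=0;\qquad\text{(iv) }T'=T.$$
*No section vanishes identically unless $(T',\kappa_0,\kappa_1)=(T,1,0)$.*

**Proof.** For given $\tau=T'-t_0$, the two matching conditions are linear in $(\kappa_0,\kappa_1)$. Their determinant $K=(1-cI)m-cq^2$ is positive; for $c>0$ it equals $c(rm-q^2)$. The solution is
$$\kappa_0=\frac{(1-cI)B'+q(1-cB)}K,\qquad\kappa_1=\frac{m(B-I)-q(B'+q)}K .$$
As $\tau\downarrow0$,
$$\kappa_1\to B,\qquad \kappa_0\sim2\tau(1-cB),\qquad \hat B''\sim2m(1-cB)\to\infty.$$
Increase $\tau$ until one of (i)–(iv) first occurs.

For the last claim, let $y\to\infty$. If $\kappa_1>0$, then $D$ is unbounded. If $\kappa_1=0$ and $T'<T$, then $\hat g$ and $g$ approach their limits at different Gaussian rates. The logarithms of the deficits are asymptotic to $-y^2/(2(T'-t))$ and $-y^2/(2(T-t))$. If $\kappa_1=0$ and $T'=T$, then $D\to\kappa_0-1$. ■

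#### A.3. *Two past models*

Suppose $\lambda=P'(t_0)\ge0$, and put $\omega=\sqrt{c^2+2\lambda}$. The *exponential model* has $T'=0$ and
$$\hat F=Ke^{\lambda t-cy}\,\frac{\sinh(\omega y)}\omega,$$
where the fraction means $y$ if $\omega=0$. Choose $K$ so that $\log\hat p$ is the tangent to $P$ at $t_0$. Since $\omega\ge|c|$ and $F(0,\cdot)=1$, the function $D$ is increasing on the end.

Suppose instead that $P''(t_0)<0$. The *source model* starts at time $t_0-\tau_0$ from a point mass at $y_0$. At age $\tau$ it has
$$\log\hat p=\text{const}-\tfrac32\log\tau-\frac{y_0^2}{2\tau}-\frac{c^2\tau}2 .$$
Choose $\tau_0>0$ and $y_0>0$ from
$$\frac3{2\tau_0^2}+\frac{2P'(t_0)+c^2}{\tau_0}=-P''(t_0),\qquad y_0^2=\tfrac32\tau_0-\tau_0^3P''(t_0).$$
With a suitable mass, $\log\hat p$ agrees with $P$ through second order at $t_0$. Also,
$$(\log\hat p)'''=3(y_0^2-\tau)/\tau^4>0\qquad(0<\tau\le\tau_0). \tag{A6}$$

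If $t_0-\tau_0<0$, take $T'=0$. The data are then proportional to $e^{-cy-y^2/2\tau}\sinh(yy_0/\tau)$ with $\tau=\tau_0-t_0$, which is log-concave. Otherwise take $T'=t_0-\tau_0$ and, before applying Lemma A1(c), spread the point mass uniformly over a short interval. The resulting models converge to the source model after time $T'$, so any pattern in a section persists when the interval is short enough. In both cases, $\{D>0\}$ is an interval on the end. Thus the end does not contain $(+,-,+)$.

For both models, no section vanishes identically. Indeed, $F$ tends to $1$ at a Gaussian rate as $y\to\infty$, and neither model does.

### Appendix B: Proofs

**Proof of Proposition 1.** *Existence.* Along a minimizing sequence, $a(t)-t$ is nonpositive and nonincreasing, and $\int a\ge-J(a)$. So the profiles are uniformly bounded on compact subsets of $[0,T)$. A unimodal $\theta$ is at most $\theta(t)$ on one whole side of $t$, so the slopes are also locally uniformly bounded on $(0,T)$. Helly's theorem gives a subsequence converging on $(0,T)$ to a member of $\mathcal U$. By Fatou's lemma, this is a minimizer.

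*First-order conditions.* Subtracting a constant from $\theta$ on $(0,t)$ preserves unimodality if $t$ is at or before a peak. By (6), $\Lambda_1(t)\ge0$.

Suppose $t_1=t_1(c)>0$. Raise $\theta$ by $\varepsilon$ on $(0,t_1)$, and raise it to $c+\varepsilon$ on $(t_1(c),t_1(c+\varepsilon))$. This is admissible, and the second change has $L^1$ norm $o(\varepsilon)$. Hence $\Lambda_1(t_1)\le0$. Lowering $\theta$ to $c$ on $(t_1,t_1+\varepsilon)$ is also admissible, and gives $\xi(t_1)\ge0$.

Thus $\Lambda_1$ is nonnegative to the left of $t_1$, vanishes at $t_1$, and has a nonnegative derivative there. It follows that $\xi(t_1)=0$ and $\Lambda_1''(t_1)\ge0$, that is, $H(t_1)\ge0$. The statements about $\Lambda_2$, and about $t_2$ when $t_2<T$, are symmetric.

*The ends.* The function $\xi$ cannot be negative throughout a neighborhood of either end. If it were, that neighborhood would contain no interior point $t_1(c)$ or $t_2(c)$, so $\theta$ would be constant there. Lowering $\theta$ near that end would then be admissible and would reduce $J$. We show that each unwanted case makes $\xi$ negative near an end.

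- If $j>0$, varying $j$ gives $\nu(\{0\})=1$. Also, $\nu((0,t])\le(T+1)\Pr(\sup_{(0,t]}(a-X)\ge0)=o(t)$. Hence $\xi(t)=-t+o(t)$.
- If $j=0$ and $\theta$ is bounded near $0$, then $a-X$ immediately takes positive values. Hence $\nu(\{0\})=0$ and $\xi(0+)=-1$.
- If $\theta$ is bounded near $T$, comparison with constant drifts shows that $p$ is bounded away from zero there and $B\to\infty$. Then $\xi$ is strictly increasing near $T$, and $\xi(T-)\le0$ because $\nu$ has mass $T+1$.

So $j=0$ and $\theta\to-\infty$ at both ends. In particular, $0<t_1(c)<t_2(c)<T$ for all $c<M$. ■

**Proof of Proposition 2.** *The bound $\theta B\le1$.* If $M\le0$, this bound and the bound on $M$ are trivial. Otherwise fix $0<c<M$, and apply Appendix A to $\theta^c$ at points $t_0\in(t_1,t_2)$. Here $e\le0$ in the future and $e\ge0$ in the past.

Consider the future model $\hat g=y/c+k(e^{2cy}-1)$, with $k\ge0$ and $T'=T$. By (A1), a positive path must reach the end, where $D$ is increasing. So no section contains $(+,-)$. If $B^c(t_0)\ge1/c$, choose $k$ to match this value. Lemma A1(a) then gives
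$$B^c\ge1/c\ \Rightarrow\ (B^c)'>0. \tag{B1}$$

Next consider the past model $\hat F=k(1-e^{-2cy})$, with $0<k\le1$ and $T'=0$. A negative path must reach the end, where $D<0$. So no section contains $(-,+)$, and in the same way
$$p^c<c\ \Rightarrow\ (p^c)'>0. \tag{B2}$$

By (7) and (8),
$$p^c(t_1)B^c(t_1)\ge1\ge p^c(t_2)B^c(t_2). \tag{B3}$$
Suppose $B^c>1/c$ somewhere in $(t_1,t_2)$. Then (B1) gives $B^c(t_2)>\max\{1/c,B^c(t_1)\}$. Hence $p^c(t_2)<c$, and (B2) gives $p^c(t_1)<p^c(t_2)$. This contradicts (B3). Thus $B^c\le1/c$ on $[t_1,t_2]$.

Lemma A1(b), applied to $\hat g=y/c$ at $t'=t_2$, now gives $g(t_2,w)\le w/c$. The function $w/c$ is a supersolution of the equation for $g$ wherever $\theta\ge c$. Therefore
$$g(t,w)\le g^c(t,w)\le w/c\qquad(\inf I_c\le t\le t_2). \tag{B4}$$
Letting $c\uparrow\theta(t)$ proves $\theta B\le1$ almost everywhere.

*The bound on $M$.* By (B3), $p^c(t_1)\ge c$, and by (B2), $p^c\ge c$ on $[t_1,t_2]$. Lemma A1(b), applied to the past model with $k=1$ at $t'=t_1$, gives $F(t_1,w)\ge1-e^{-2cw}$. Then (5), (7) and (B4) give
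$$1=E[g(t_1,W_{t_1})]\le\frac{E[W_{t_1}]}c\le\frac1{2c^2}.$$
So $M\le1/\sqrt2$.

*Concavity.* We show that $g(t,\cdot)$ is concave whenever $\theta B\le1$ almost everywhere on $(t,T)$. Replacing $\theta$ by $\max(\theta,-K)$ preserves this hypothesis, and the corresponding functions $g$ converge as $K\to\infty$. So we may assume that $\theta$ is bounded.

Let $f\ge0$ be smooth with compact support in $(0,\infty)$. Let $v\ge0$ solve the equation for $F$ in (4), with $v(t,\cdot)=f$ and $v=0$ at $w=0$. Integration by parts gives
$$\frac d{du}\int_0^\infty g_wv_w\,dw=\int_0^\infty\big(v_{ww}-\theta\,(g_wv_w)_w\big)\,dw=(\theta B-1)\,v_w(u,0)\le0 .$$
As $u\uparrow T$, the measure $g_w(u,w)\,dw$ tends to a unit mass at $0$. Hence
$$\int_0^\infty g_w(t,w)f'(w)\,dw\ge v_w(T,0)\ge0,$$
which is concavity.

The same argument applies to $\theta^c$ after $\inf I_c$. Its hypothesis is trivial for $c\le0$, is already proved for $c=M$, and otherwise follows from (8) and (B4).

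Finally, let $c>0$. On $I_c$, concavity gives $g^c\le B^cw\le w/c$. Equality cannot hold for all $w$, because $g^c$ is bounded. Formula (A2) with $\hat g=y/c$ gives $cB^c<1$. ■

**Proof of Proposition 3.** Apply Appendix A to $\theta^c$ at $t_0\in I_c$, and omit the superscript.

In the past, $e\ge0$, so every negative path reaches the end. If $P'\ge0$ and $P''\ge0$, the exponential model has $d=d'=0$ and $d''\le0$. By Lemma A1, the end contains $(-,+,-)$. This is impossible because $D$ is increasing there.

If $P''<0$, the source model has $d=d'=d''=0$. Were $d'''\ge0$, the end would contain $(-,+,-,+)$, which is impossible. So $P'''>(\log\hat p)'''>0$ by (A6). This proves (9).

For (10), take the model of Lemma A3. If a section vanishes identically, then $B=\hat B$ near $t_0$ and Lemma A2 gives the result. Otherwise the section contains $(+,-,+)$. In the future $e\le0$, so the first path reaches the end, and hence all three do.

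This excludes cases (iii) and (iv), where $D$ is monotone on the end. It also excludes (ii), where $D$ is convex on the end and nonpositive at $y=0$. So case (i) holds.

By Proposition 2, $D$ is convex on the end, so it does not contain $(+,-,+,-)$ there. Lemma A1 gives $d'''>0$. Since $\tau$ runs opposite to $t$, this means $R'''>\hat R'''$, while the lower derivatives agree. Lemma A2 now gives (10). ■

**Proof of Proposition 4.** We have $cB(t_0)<1$, trivially if $c\le0$ and because $B\le B^c$ otherwise. Take the model of Lemma A3. The hypothesis and Lemma A2 give
$$\hat R''(t_0)\ge\max\{R''(t_0),0\}. \tag{B5}$$
This excludes case (ii), where $\hat B''=-\alpha m<0$.

The function $e$ is nonnegative on $[t_0,t_2]$. Its maximum over $[t_0,T]$ is $z=e(t_2)>0$. We claim that
$$T'>t_2\qquad\text{and}\qquad B(t_2)\ge\hat B(t_2). \tag{B6}$$
Put $G(t,y)=g(t,y+z-e(t))$. This function solves the same equation as $\hat g$ on $y>0$, and $G\ge\hat g$ at $y=0$.

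If $(T',\kappa_0,\kappa_1)=(T,1,0)$, the terminal data agree, so $G\ge\hat g$ and (B6) follows. Otherwise sections are nonzero, and we choose a negative path $\gamma$ as follows.

- In case (i), a section contains $(-,+,-)$. The first path cannot reach the end, where $D$ is convex. Take this path.
- In case (iii), a section contains $(+,-,+)$. The middle path cannot reach the end, where $D$ is nonincreasing. Take this path.
- In case (iv), take the middle path of the pattern $(+,-,+)$.

If $\gamma$ meets the side, it does so where $e<0$. This happens at $y=0$ and after time $t_2$. Otherwise we are in case (iv), $\gamma$ ends at time $T$, and $\hat g(T,y)<1=G(T,y)$ for $0<y\le\gamma(T)$. In both situations $T'>t_2$.

Since $g$ is nondecreasing in $w$, on $\gamma$ we have
$$G(t,y)\ge g(t,y-e(t))>\hat g(t,y).$$
The maximum principle gives $G\ge\hat g$ in the region $t\ge t_2$, $0\le y\le\gamma(t)$. At $t=t_2$, this says $g(t_2,y)\ge\hat g(t_2,y)$ for small $y$, which proves (B6).

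By (B4) and (B6), $c\hat B(t_2)\le1$. So Lemma A2 applies on $[t_0,t_2]$, and by (B5), $\hat R''$ is strictly increasing there. Taylor's formula, (B5) and (B6) complete the proof. ■

**Proof of Proposition 5.** The function $e$ is nonpositive on $[t_1,t_0]$. Its minimum over $[0,t_0]$ is $-z=e(t_1)<0$. We choose a model and a positive path $\gamma$ as follows.

- If $P''(t_0)<0$, use the source model. A section contains $(+,-,+)$ and the end does not, so the first path meets the side. Take this path.
- Otherwise $P'(t_0)\ge0$ and $P''(t_0)\ge0$. Use the exponential model. A section contains $(-,+,-)$. The middle path meets the side, because $D$ is increasing on the end. Take this path.

By (A1), $\gamma$ meets the side at a time $u$ with $\gamma(u)=e(u)>0$. Hence $T'\le u<t_1$.

Put $G(t,y)=F(t,y-z-e(t))$, and consider the region
$$u\le t\le t_1,\qquad e(t)+z<y<\gamma(t).$$
It lies in $y>0$ and is empty near time $u$. In this region, $G$ solves the same equation as $\hat F$. On the lower boundary, $G=0\le\hat F$. On $\gamma$,
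$$G(t,y)\le F(t,y-e(t))<\hat F(t,y).$$
The maximum principle gives $G\le\hat F$. At $t=t_1$, this says $F(t_1,y)\le\hat F(t_1,y)$ for small $y$, so $p(t_1)\le\hat p(t_1)$. If the point mass was spread over an interval, let that interval shrink.

For the exponential model, $\log\hat p(t_1)$ equals the stated bound. For the source model, it is at most that bound by (A6) and Taylor's formula. ■

**Proof of Theorem 2.** Let
$$X^n(t)=\frac1{\sigma\sqrt s}\sum_{i\le nt/T}(Z_i-\mu),\qquad 0\le t<T.$$
Extend $a^n$ and $X^n$ to $T$ by their left limits, and put $L^n_t=\max_{u\le t}(a^n(u)-X^n(u))$. Solving the waiting-time recursion gives
$$\frac{C_n(\mathbf x)}{c^w\sigma s^{3/2}}=\frac n{sT}\int_0^T\big(E[L^n_t]-a^n(t)\big)\,dt+E[L^n_T]. \tag{B7}$$
Both terms are nonnegative. By Donsker's theorem and Skorokhod's representation, we may assume that $X^n\to X$ uniformly almost surely. Doob's inequality bounds $\|X^n\|_\infty$ in $L^2$, so also $E\|X^n-X\|_\infty\to0$.

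*Upper bound.* For schedule (2),
$$a^n(t)=\frac1s\sum_{i\le nt/T}\max\big\{\theta_T(iT/n),\,-\mu\sqrt s/\sigma\big\}.$$
Since $\theta_T$ is unimodal, bounded above and integrable, these Riemann sums converge uniformly to $A_T$. Hence (B7) tends to $J(A_T)$, which is positive.

*Lower bound.* Take any sequence for which (B7) is bounded. Then $\sup a^n\le E[L^n_T]$ is bounded, and $a^n(0)=0$.

We use the compactness of hypo-convergence (Rockafellar and Wets, 1998, Theorem 7.6). Every subsequence has a further subsequence and an upper semicontinuous limit $b$ with the following property: $\limsup a^n(t_n)\le b(t)$ whenever $t_n\to t$, and $a^n(t_n)\to b(t)$ for at least one such sequence. In particular $b(0)\ge0$, so $b$ is a profile.

Along this subsequence, almost surely,
$$\liminf L^n_t\ge\max_{u\le t}(b(u)-X_u)$$
at $t=T$ and at every continuity point of the right side. Also, $\limsup\int a^n\le\int b$. Fatou's lemma shows that the lower limit of (B7) is at least $J(b)\ge J(A_T)$. This proves (a) and (b).

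*Convergence of schedules.* For an asymptotically optimal sequence, equality must hold in the lower bound. Theorem 1 gives $b=A_T$, and equality also forces $\int a^n\to\int A_T$. The functions $(a^n-A_T)^+$ are uniformly bounded and tend to zero pointwise. Hence $a^n\to A_T$ in $L^1$.

Finally, the left side of (3) equals $-(sT/n)\int f'a^n\,dt$. It therefore tends to $-\int f'A_T\,dt=\int f\theta_T\,dt$. ■
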